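# Oracle inequalities for inverse problems with continuous spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a linear inverse problem in Gaussian white noise, with a known bounded injective operator. When the spectral measure has no atoms, we show that the oracle inequality stated in Cavalier (2006) fails for every estimator. We prove a corrected inequality in which the loss is measured through a contraction that need not commute with the operator. It applies to countable families of filters with finite localized variance and finite noise scale. A single aggregate attains the variance with constant $1$ and the squared bias with constant $1+6/B$, for all $B\ge1$. The remainder is $B$ times the noise scale of the filter, times a logarithm. For every ill-posed operator with non-atomic spectral measure, this order is optimal in the worst case over contractions and families. As examples, we attain adaptively the exact minimax constant on Sobolev balls for mildly ill-posed deconvolution and for differentiation on $\mathbb R$, with quadratic loss on any set of finite positive measure.

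*MSC:* 62G05; 62G20

*Keywords:* Inverse problems; Non-compact operators; Oracle inequalities; Aggregation; Exact minimax constant

## 1. Introduction

Deblurring or differentiating a signal on the real line leads to an equation $g=Af$ in which $A$ is not compact and has no bounded inverse. In the statistical version of the problem one observes
$$Y=Af+\varepsilon\xi, \tag{1}$$
where $\xi$ is a Gaussian white noise and $\varepsilon>0$ is known. Given a family of regularization filters, one would like to do nearly as well as the best of them.

For compact operators this question is well studied. Cavalier et al. (2002) proved an oracle inequality for unbiased risk estimation. Cavalier and Golubev (2006), Marteau (2010) and Golubev (2010) developed penalties for ordered families. Aggregation was applied to inverse problems by Dalalyan and Salmon (2012) and Abramovich et al. (2018). In the direct model, Bellec (2018) showed that $N$ linear smoothers of bounded norm can be aggregated with leading constant one, at the optimal cost $\varepsilon^2\log N$. These results concern sequence or matrix models.

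Non-compact operators are treated by Bissantz et al. (2007) and Mathé et al. (2019), under a bound on the pointwise variance of the noise in the spectral domain. The noise in (1) has no such bound when the spectrum is continuous. The closest work to ours is Cavalier (2006), whose Theorem 1 states the inequality of Cavalier et al. (2002) for model (1) with a general spectrum, with integrals in place of sums.

Our starting point is that this statement is false for a non-atomic spectral measure, whatever estimator is used. Its right-hand side is nevertheless meaningful. The variance integral is the variance of the filtered data seen through a *window* $W$, such as restriction to an interval. The difficulty is that $W$ does not commute with the filters, so the risk depends on frequencies at which the data are almost uninformative.

Our main result, Theorem 1, covers every contraction $W$. In the notation of Section 2, it gives one estimator $u^*$ such that
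$$\mathbf E_\theta\|u^*-W\theta\|^2\le\Big(1+\frac6B\Big)\|(1-\lambda)\theta\|^2+\varepsilon^2\!\int\sigma^2\lambda^2\,d\nu+CBv_\lambda\log\frac{2N(Bv_\lambda)Bv_\lambda}{v_*}$$
for all $\theta$, all $B\ge1$ and all filters $\lambda$ of the family. The filters take values in $[0,1]$ and have a finite variance integral. Their noise scales $v_\lambda\ge\varepsilon^2\|\sigma^2\lambda\|_\infty$ have minimum $v_*>0$ and a finite counting function $N(\cdot)$. There is no condition on the degree of ill-posedness and no ordering of the filters.

Theorem 2 shows that, for ill-posed operators with non-atomic spectral measure, the factor $B$ and each factor in the logarithm are needed for some windows and families. In particular the constant in front of the bias cannot in general be one, in contrast with the direct model.

Section 2 presents the model, the obstruction and the windows. The oracle inequality is proved in Section 3 and the lower bound in Section 4. Section 5 returns to the global loss and lets the data choose the window, at the price of a constant $5$ on the bias. Section 6 removes self-adjointness. Section 7 treats convolution and derivatives.

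## 2. Model

Let $H$ be a real separable Hilbert space, and let $A$ be bounded, self-adjoint and strictly positive. By the Spectral Theorem (Halmos, 1963), there are a $\sigma$-finite measure space $(S,\mu)$, a unitary map $U:H\to L^2(\mu)$ and a bounded function $b>0$ with $UAf=b\,Uf$. Thus (1) becomes
$$Z=b\theta+\varepsilon\eta,\qquad\theta=Uf,$$
where $\eta$ is a white noise on $L^2(\mu)$. Put $\sigma=1/b$ and, formally, $X=\sigma Z$. We identify a function with the operator of multiplication by it.

The laws $\mathbf P_\theta$ are equivalent. By the Cameron–Martin formula, the densities $p_\theta=d\mathbf P_\theta/d\mathbf P_0$ satisfy
$$\mathbf E_0\,p_\theta p_{\theta'}=\exp(\varepsilon^{-2}\langle b\theta,b\theta'\rangle). \tag{2}$$

For a family $\Lambda$ of $N$ filters, set
$$R_\varepsilon[\lambda,\theta]=\|(1-\lambda)\theta\|^2+\varepsilon^2\!\int\sigma^2\lambda^2\,d\mu,\qquad T=\frac{\max_\Lambda\|\sigma\lambda\|_\infty^2}{\min_\Lambda\|\sigma\lambda\|_\infty^2},$$
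$$\omega(x)=\max\Big\{\|\sigma\lambda\|_\infty^2:\ \lambda\in\Lambda,\ \int\sigma^2\lambda^2\,d\mu\le x\|\sigma\lambda\|_\infty^2\Big\},$$
with $\max\emptyset=0$. Theorem 1 of Cavalier (2006) asserts that unbiased risk estimation yields
$$\mathbf E_\theta\|\theta^*-\theta\|^2\le(1+\gamma_1/B)\min_\Lambda R_\varepsilon[\lambda,\theta]+\gamma_2B\varepsilon^2L_\Lambda\,\omega(B^2L_\Lambda) \tag{3}$$
for all $\theta$ and all large $B$. Here $L_\Lambda$ is $\log(NT)$ plus a squared-logarithm term, and does not depend on $\theta$. Besides finiteness conditions, it is assumed that
$$\int\sigma^4\lambda^2\,d\mu\le C_1\int\sigma^4\lambda^4\,d\mu. \tag{4}$$

For the counting measure, (3) is the theorem of Cavalier et al. (2002). In general it conflicts with the need for compactness in uniformly consistent estimation (Ibragimov and Khasminskii, 1977), which we use in the following form.

**Proposition 1.** *Let $F\subset S$ be such that $L^2(F,\mu)$ has infinite dimension. For every estimator $\hat\theta$ with values in $L^2(\mu)$ and every $r>0$,*
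$$\sup\{\mathbf E_\theta\|\hat\theta-\theta\|^2:\ \theta\in L^2(F,\mu),\ \|\theta\|=r\}\ge r^2 .$$

**Proof.** Let $(e_n)$ be orthonormal in $L^2(F,\mu)$ and put $\theta_n=re_n$. By Bessel's inequality, $\langle\hat\theta,e_n\rangle\to0$ almost surely under $\mathbf P_0$. For $0<a<r$, (2) gives
$$\mathbf P_{\theta_n}(|\langle\hat\theta,e_n\rangle|>a)^2\le e^{r^2\|b1_F\|_\infty^2/\varepsilon^2}\,\mathbf P_0(|\langle\hat\theta,e_n\rangle|>a)\to0 .$$
The supremum is therefore at least $(r-a)^2$. Let $a\to0$. □

Suppose that $\mu$ has no atoms and that $\Lambda$ contains a non-zero filter with $0\le\lambda\le1$. Take $F=\{\lambda\ge a\}$ of positive measure, with $a>0$. On the sphere of Proposition 1, the right-hand side of (3) is at most $(1+\gamma_1/B)(1-a)^2r^2+O(1)$ as $r\to\infty$. So for large $B$ no estimator satisfies (3). The source of the error is that $\lambda X$ is not an element of $L^2(\mu)$, because multiplication by $\sigma\lambda$ is not a Hilbert–Schmidt operator.

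We call a *window* any linear map $W$ from $L^2(\mu)$ to a separable Hilbert space $G$ with $\|W\|\le1$. It defines a measure
$$\nu(F)=\|W1_F\|_{HS}^2 ,$$
whose density is $\sum_n(W^*e_n)^2$ for any orthonormal basis $(e_n)$ of $G$. Hence $\|Wg\|_{HS}^2=\int g^2\,d\nu$ for bounded $g$.

If $\sigma\lambda$ is bounded and belongs to $L^2(\nu)$, then $W\lambda X=W\lambda\sigma Z$ is a random element of $G$. Its risk as an estimator of $W\theta$ is at most
$$R^W_\varepsilon[\lambda,\theta]=\|(1-\lambda)\theta\|^2+\varepsilon^2\!\int\sigma^2\lambda^2\,d\nu .$$

**Remark.** We have $R^W_\varepsilon=R_\varepsilon$ in the sequence model with $W=I$. The same is true for convolution on $\mathbb R$ with even filters, when $W$ restricts the signal to a set of measure $2\pi$ (Section 7). If $W$ is an orthogonal projection, the global loss of an estimator with values in its range is the windowed loss plus $\|\theta-W\theta\|^2$.

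## 3. Oracle inequality

The usual unbiased estimate of the risk of $W\lambda X$ involves the operator $\sigma W^*W\lambda\sigma$, which need not be bounded. We therefore compare the filters two at a time, as in Goldenshluger and Lepski (2011). In the lemmas and proofs of this section we take $\varepsilon=1$, which amounts to replacing $b$ by $b/\varepsilon$.

For a symmetric Hilbert–Schmidt operator $K$ with eigenpairs $(\kappa_n,e_n)$, write
$$[K]=\sum_n\kappa_n(\langle\eta,e_n\rangle^2-1),\qquad\mathcal Q(K)=\sum_n\kappa_n(\langle Z,e_n\rangle^2-1).$$
Both series converge almost surely and in mean square, and both are linear in $K$. The second is a statistic, and
$$\mathcal Q(K)=\langle b\theta,Kb\theta\rangle+2\langle Kb\theta,\eta\rangle+[K]. \tag{5}$$

The first lemma is a standard bound for Gaussian quadratic forms.

**Lemma 1.** *Let $Q=\mathbf EQ+2\langle\ell,\eta\rangle+[K]$ and $t>0$. If $4\|K\|\le t$ and $4\|\ell\|^2+2\|K\|_{HS}^2\le-t\,\mathbf EQ$, then $\mathbf Ee^{Q/t}\le1$.*

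**Proof.** For a standard normal variable $g$ and $|u|\le1/4$,
$$\log\mathbf Ee^{u(g^2-1)+2lg}=-u-\tfrac12\log(1-2u)+\frac{2l^2}{1-2u}\le2u^2+4l^2 .$$
Sum over an eigenbasis of $K$ and apply Fatou's lemma. □

The second lemma turns pairwise comparisons, which need not be transitive, into one estimator. It combines the minimax argument behind maximal lotteries (Fishburn, 1984) with the $Q$-aggregation penalty (Dai et al., 2012). The use of this penalty to absorb Gaussian quadratic fluctuations comes from Bellec (2018).

**Lemma 2.** *Let $u_1,u_2,\dots$ be a finite or infinite sequence of estimators of $u=u(\theta)\in G$. Let $0<t_1\le t_2\le\cdots$, and let $D_{kj}=-D_{jk}$ be real statistics. Suppose that for every $\theta$ and $j$ there is an integrable variable $\zeta_j$ such that, for all $k$,*
$$Q_{kj}=\|u_k-u\|^2-D_{kj}-\tfrac12\|u_k-u_j\|^2-\zeta_j$$
*satisfies $\mathbf E_\theta\exp\{Q_{kj}/\max(t_k,t_j)\}\le1$. Then there is an estimator $u^*$ such that, for all $\theta$ and $j$,*
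$$\mathbf E_\theta\|u^*-u\|^2\le\mathbf E_\theta\zeta_j+3t_j\log(2jt_j/t_1).$$

**Proof.** Consider first $n$ estimators. Put $\pi_k=t_k\log(k^2t_k/t_1)\ge0$. For a probability vector $p$, define
$$F(p,j)=\sum_kp_k\big(D_{kj}+\pi_k-\pi_j+\tfrac12\|u_k-u_j\|^2\big)-\tfrac12\sum_{k,l}p_kp_l\|u_k-u_l\|^2 .$$
For every $u\in G$,
$$\tfrac12\sum_{k,l}p_kp_l\|u_k-u_l\|^2=\sum_kp_k\|u_k-u\|^2-\Big\|\sum_kp_ku_k-u\Big\|^2. \tag{6}$$
Thus $F$ is convex in $p$. By antisymmetry, $\sum_jp_jF(p,j)=0$ for every $p$. The minimax theorem now gives $\min_p\max_jF(p,j)\le0$.

Let $\hat p$ be the minimizer of least Euclidean norm, and set $u^*=\sum_k\hat p_ku_k$. From (6) and $F(\hat p,j)\le0$,
$$\|u^*-u\|^2\le\zeta_j+\pi_j+\sum_k\hat p_k(Q_{kj}-\pi_k)\le\zeta_j+\pi_j+\max_{k\le j}(Q_{kj})_++\sum_{k>j}(Q_{kj}-\pi_k)_+ .$$
By Jensen's inequality, the maximum has mean at most $t_j\log(1+j)$. Since $x_+\le t_ke^{x/t_k}$, the last sum has mean at most $\sum_{k\ge2}t_1/k^2\le t_j$. Finally, $\pi_j+t_j\log(1+j)+t_j\le3t_j\log(2jt_j/t_1)$.

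For an infinite sequence, let $u^{(n)}$ be built from the first $n$ terms. The bound with $\theta=0$ and $j=1$ shows that $(u^{(n)})$ is bounded in $L^2(\mathbf P_0;G)$. By weak compactness and Mazur's lemma, some sequence of convex combinations of its tails converges $\mathbf P_0$-almost surely. It then converges almost surely under every $\mathbf P_\theta$. Convexity and Fatou's lemma give the bound for the limit. □

The third lemma deals with the lack of commutation. It bounds the windowed norm of a sum by two separate quadratic forms.

Let $c,q$ be functions with $c^2+q^2=1$, and let $0<\delta\le1$. Put
$$\Gamma=qW^*Wq,\qquad\Phi=(1+\delta)\Gamma(\delta+\Gamma)^{-1}. \tag{7}$$
Since $0\preceq\Gamma\preceq I$, functional calculus gives
$$0\preceq\Phi\preceq I,\qquad\Phi^2\preceq\Gamma/\delta,\qquad I-\Phi\succeq\tfrac\delta2(I-\Gamma). \tag{8}$$

**Lemma 3.** *For $x,y\in L^2(\mu)$, let $h=W(cy+qx)$ and $g=W^*h$. Then*
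$$(1+\delta)\|y\|^2+\langle x,\Phi x\rangle-\|h\|^2\ge\tfrac12\|cg-(1+\delta)y\|^2+\tfrac12\|qg-\Phi x\|^2 .$$

**Proof.** Put $\kappa=1+\delta$, $R=Wq$ and $h_0=\kappa(\delta+RR^*)^{-1}Rx$. Then $R^*h=qg$ and $R^*h_0=\Phi x$. Hence
$$\begin{aligned}\|qg-\Phi x\|^2&\le\langle h-h_0,(\delta+RR^*)(h-h_0)\rangle\\&=\delta\|h\|^2+\|qg\|^2-2\kappa\langle qg,x\rangle+\kappa\langle x,\Phi x\rangle .\end{aligned}$$
Add $\|cg-\kappa y\|^2$, and use
$$\|cg\|^2+\|qg\|^2\le\|h\|^2,\qquad\langle cg,y\rangle+\langle qg,x\rangle=\|h\|^2 .$$
The total is at most $\kappa\,(\kappa\|y\|^2+\langle x,\Phi x\rangle-\|h\|^2)$, and $\kappa\le2$. □

Now let $\Lambda$ be a finite or countable family of filters, with positive numbers $v_\lambda$ such that
$$0\le\lambda\le1,\qquad\int\sigma^2\lambda^2\,d\nu<\infty,\qquad\varepsilon^2\|\sigma^2\lambda\|_\infty\le v_\lambda<\infty, \tag{9}$$
$$N(w)=\#\{\lambda\in\Lambda:v_\lambda\le w\}<\infty\quad\text{for all }w. \tag{10}$$
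Put $v_*=\min_\Lambda v_\lambda$. Clipping a real filter to $[0,1]$ can only decrease its bias, variance and noise scale. Condition (10) can always be met by enlarging the $v_\lambda$.

**Theorem 1.** *Let $W$ be any window, and assume (9) and (10). There is an estimator $u^*$ such that, for every $\theta\in L^2(\mu)$, every $\lambda\in\Lambda$ and every $B\ge1$,*
$$\mathbf E_\theta\|u^*-W\theta\|^2\le\Big(1+\frac6B\Big)\|(1-\lambda)\theta\|^2+\varepsilon^2\!\int\sigma^2\lambda^2\,d\nu+CBv_\lambda\log\frac{2N(Bv_\lambda)Bv_\lambda}{v_*}, \tag{11}$$
*where $C$ is an absolute constant. If the estimator may depend on $B$, the logarithm can be replaced by $\log(2N(v_\lambda)v_\lambda/v_*)$.*

**Proof.** A candidate is a pair $(\lambda_k,\delta_k)\in\Lambda\times(0,1]$. Write
$$u_k=W\lambda_kX,\quad a_k=1-\lambda_k,\quad\beta_k=a_k\theta,\quad V_k=\int\sigma^2\lambda_k^2\,d\nu,\quad v_k=v_{\lambda_k},\quad w_k=v_k/\delta_k .$$
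We verify the hypothesis of Lemma 2 with $u=W\theta$, $t_k=6000\,w_k$ and
$$\zeta_j=\|u_j-u\|^2-\|W\beta_j\|^2+(1+3\delta_j)\|\beta_j\|^2 .$$
Note that $\mathbf E_\theta\zeta_j=(1+3\delta_j)\|\beta_j\|^2+V_j$.

*Step 1: the comparison statistic.* Fix $k$ and $j$, and put
$$w=\max(w_k,w_j),\qquad m=\min(a_k,a_j),\qquad\Delta=\int\sigma^2(\lambda_k-\lambda_j)^2\,d\nu .$$
With the convention $0/0=0$, define
$$\gamma=(\lambda_j-\lambda_k)_+,\qquad\psi=\sqrt{a_k^2-m^2},\qquad q=\psi/a_k,\qquad c=\sqrt{1-q^2}.$$
Since $\psi^2=\gamma(a_k+m)$, we have pointwise
$$a_k=m+\gamma=cm+q\psi,\qquad q\psi=(1+c)\gamma,\qquad\max(\gamma^2,\gamma m^2)\le\psi^2\le2\gamma\le2\lambda_j. \tag{12}$$
Let $\Gamma,\Phi$ be given by (7) with $\delta=\delta_j$, and set
$$M=\psi\Phi\psi+\delta_k\,\gamma W^*W\gamma .$$
A prime denotes the same object with $k$ and $j$ exchanged.

By (9) and (12), $\|\sigma\psi\|_\infty^2\le2v_j$ and $\|\sigma\gamma\|_\infty^2\le v_j$. By (8) and (12),
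$$\|\Phi\psi\sigma\|_{HS}^2\le\delta_j^{-1}\|Wq\psi\sigma\|_{HS}^2\le4\Delta/\delta_j .$$
Also $\|W\gamma\sigma\|_{HS}^2\le\Delta$. It follows that
$$\|\sigma M\sigma\|\le3w,\qquad\|\sigma M\sigma\|_{HS}\le(\sqrt8+1)\sqrt{w\Delta}\le4\sqrt{w\Delta}, \tag{13}$$
and the same holds for $M'$. We may thus define the antisymmetric statistic
$$D_{kj}=\mathcal Q(\sigma M\sigma)-\mathcal Q(\sigma M'\sigma)+V_k-V_j .$$

*Step 2: the mean of $Q_{kj}$.* Put
$$y=m\theta,\quad x=\psi\theta,\quad x'=\psi'\theta,\quad d=\gamma\theta,\quad d'=\gamma'\theta,$$
$$z=W(\beta_k-\beta_j)=W(d-d'),\qquad g=W^*W\beta_k .$$
Since $\beta_k=cy+qx$, Lemma 3 applies to
$$\Sigma=(1+\delta_j)\|y\|^2+\langle x,\Phi x\rangle-\|W\beta_k\|^2 .$$
By (5),
$$\begin{aligned}-\mathbf E_\theta Q_{kj}={}&\langle x,\Phi x\rangle+\delta_k\|Wd\|^2-\langle x',\Phi'x'\rangle-\delta_j\|Wd'\|^2\\&+\tfrac12\|z\|^2+\tfrac12\Delta+(1+3\delta_j)\|\beta_j\|^2-\|W\beta_k\|^2 .\end{aligned}$$
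We have $\|\beta_j\|^2=\|y\|^2+\|x'\|^2$ and $\|d'\|\le\|\beta_j\|$. Therefore $-\mathbf E_\theta Q_{kj}\ge r^2$, where
$$r^2=\Sigma+\langle x',(I-\Phi')x'\rangle+\delta_k\|Wd\|^2+\tfrac12\|z\|^2+\tfrac12\Delta+\delta_j\|\beta_j\|^2 .$$
All six terms are non-negative.

*Step 3: quantities controlled by $r$.* The definition of $r$ and Lemma 3 give
$$\max\big(\|z\|,\ \sqrt\Delta,\ \|cg-(1+\delta_j)y\|,\ \|qg-\Phi x\|\big)\le\sqrt2\,r. \tag{14}$$
Since $\|g\|\le\|\beta_j\|+\|z\|$, we obtain
$$\sqrt{\delta_j}\,\|g\|\le(1+\sqrt2)r,\qquad\sqrt{\delta_j}\,\|\Phi x\|\le(1+2\sqrt2)r\le4r. \tag{15}$$

Next let $e^2=\|x'\|^2-\|Wq'x'\|^2$. Then $\|c'x'\|\le e$, and the last inequality of (8) gives $\delta_ke^2\le2r^2$. By (12), $q'x'=d'+c'd'$ and $|d'|\le|x'|$. Thus
$$\|x'\|\le e+\|Wq'x'\|\le2e+\|Wd'\|\le2e+\|Wd\|+\|z\| ,$$
and so
$$\sqrt{\delta_k}\,\|x'\|\le(1+3\sqrt2)r\le6r. \tag{16}$$

*Step 4: the fluctuations of $Q_{kj}$.* Put $E_i=W\lambda_i\sigma$ and $E=E_k-E_j$, so that $u_i-u=-W\beta_i+E_i\eta$. Expanding the squares gives $Q_{kj}=\mathbf E_\theta Q_{kj}+2\langle\ell,\eta\rangle+[K]$, with
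$$\ell=\sigma\gamma g-\sigma\gamma'g+\tfrac12\sigma(\lambda_k-3\lambda_j)W^*z-\sigma M\theta+\sigma M'\theta,$$
$$K=E_k^*E+E^*E_j-\tfrac12E^*E-\sigma M\sigma+\sigma M'\sigma .$$
The operators $E_k$, $E_j$ and $E$ have norm at most $\sqrt w$, and $\|E\|_{HS}^2=\Delta$. By (13) and (14),
$$\|K\|\le9w,\qquad\|K\|_{HS}\le10.5\sqrt{w\Delta}\le15\sqrt w\,r .$$

For $\ell$ we use $v_j\le w\delta_j$, $v_k\le w\delta_k$ and (14)–(16). Four of its terms are bounded directly:
$$\|\sigma\gamma g\|\le\sqrt{v_j}\,\|g\|\le3\sqrt w\,r,\qquad\tfrac12\|\sigma(\lambda_k-3\lambda_j)W^*z\|\le3\sqrt w\,r,$$
$$\|\sigma M\theta\|\le\sqrt{2v_j}\,\|\Phi x\|+\delta_k\sqrt{v_j}\,\|Wd\|\le7\sqrt w\,r,$$
$$\|\sigma M'\theta\|\le\sqrt{2v_k}\,\|x'\|+\delta_j\sqrt{v_k}\,\|\beta_j\|\le10\sqrt w\,r .$$
For the remaining term, observe that $c=1$ on $\{\gamma'>0\}$. Moreover $\sigma^2\gamma'^2m^2\le v_k\psi'^2$ by (12). Hence
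$$\|\sigma\gamma'g\|\le\sqrt{v_k}\,\|cg-(1+\delta_j)y\|+2\sqrt{v_k}\,\|x'\|\le14\sqrt w\,r .$$
Altogether $\|\ell\|\le37\sqrt w\,r$, and $4\|\ell\|^2+2\|K\|_{HS}^2\le6000\,wr^2$. Lemma 1 yields the hypothesis of Lemma 2.

*Step 5: the list of candidates.* Take all pairs $(\lambda,2^{-i})$ with $\lambda\in\Lambda$ and $i\ge0$, listed so that $w_k$ is non-decreasing. Then $w_1=v_*$ and
$$j\le N(w_j)\big(1+\log_2(w_j/v_*)\big)\le2N(w_j)w_j/v_* .$$
Given $\lambda$ and $B$, apply Lemma 2 to the candidate with $2^i\le B<2^{i+1}$. It has $3\delta_j\le6/B$ and $w_j\le Bv_\lambda$. This proves (11) with $C=36000$.

For a fixed $B$, list only the pairs $(\lambda,1/B)$. Then $j\le N(v_j)$ and $t_j/t_1=v_j/v_*$, which gives the last assertion. □

We now put the result in the form (3). Let $\omega_W$ be defined as $\omega$, with $\nu$ in place of $\mu$ in the integral.

**Corollary 1.** *Let $\Lambda$ consist of $N$ filters with $0\le\lambda\le1$, $0<\|\sigma\lambda\|_\infty<\infty$ and $\sigma\lambda\in L^2(\nu)$. Put $L=\log(2NT)$. For each $B\ge1$ there is an estimator such that, for all $\theta$,*
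$$\mathbf E_\theta\|u^*-W\theta\|^2\le(1+C'/B)\min_\Lambda R^W_\varepsilon[\lambda,\theta]+C'B^2\varepsilon^2L\,\omega_W(B^3L), \tag{17}$$
*where $C'$ is an absolute constant. If in addition*
$$\|\sigma^2\lambda\|_\infty\le C_1\|\sigma^2\lambda^2\|_\infty\quad\text{for all }\lambda\in\Lambda, \tag{18}$$
*there is an estimator with*
$$\mathbf E_\theta\|u^*-W\theta\|^2\le(1+C'C_1/B)\min_\Lambda R^W_\varepsilon[\lambda,\theta]+C'C_1B\varepsilon^2L\,\omega_W(B^2L). \tag{19}$$

**Proof.** Put $\bar v_\lambda=\varepsilon^2\|\sigma\lambda\|_\infty^2$. For every $x>0$, the definition of $\omega_W$ gives
$$\bar v_\lambda\le R^W_\varepsilon[\lambda,\theta]/x+\varepsilon^2\omega_W(x).$$
For (19), apply the last assertion of Theorem 1 with $v_\lambda=C_1\bar v_\lambda$, and take $x=B^2L$.

For (17), replace $\lambda$ by $\lambda1_{\{\lambda>1/(2B)\}}$. This does not increase the variance, and it multiplies the squared bias by at most $(1-1/(2B))^{-2}\le1+3/B$. The new filter satisfies (9) with $v_\lambda=2B\bar v_\lambda$. Apply the same assertion and take $x=B^3L$. □

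**Remark.** Inequality (19) is (3) for an arbitrary spectrum and window, without the squared-logarithm term of $L_\Lambda$. It assumes (18), the sup-norm counterpart of (4). This condition holds for projection filters with $C_1=1$. On $\mathbb R$ or $\mathbb N$ with $\sigma(s)\asymp(1+|s|)^\beta$, it also holds for the Tikhonov–Phillips filters $(1+|s/w|^\alpha)^{-1}$ with $\alpha\ge2\beta$ and $w\ge1$. Inequalities (11) and (17) need neither (4) nor (18).

Our estimators are aggregates, and we make no claim about the minimizer of an unbiased risk estimate. The numerical constants have not been optimized.

## 4. Lower bound

The next result is a constrained risk inequality in the spirit of Brown and Low (1996). An estimator whose risk at zero is small must exceed the benchmark elsewhere.

**Theorem 2.** *Suppose that $\mu$ has no atoms and $\operatorname{ess\,inf}b=0$. Let $N\ge1$, $B\ge20$, $2/B\le\rho\le1$ and $L\ge1$, and put $c_0=10^{-6}$. There exist a finite-rank orthogonal projection $W$, a number $v>0$ and filters $\lambda_0,\dots,\lambda_N$ with values in $\{0,\rho\}$ such that*
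$$v/2\le\varepsilon^2\|\sigma^2\lambda_i\|_\infty\le v,\qquad R^W_\varepsilon[\lambda_0,0]=0,$$
*and the following holds. If an estimator satisfies $\mathbf E_0\|\hat u\|^2\le c_0Ne^{-L}BvL$, then for some $\theta$ in the range of $W$,*
$$\mathbf E_\theta\|\hat u-\theta\|^2\ge\Big(1+\frac1B\Big)\min_{1\le i\le N}R^W_\varepsilon[\lambda_i,\theta]+c_0BvL .$$

**Proof.** Choose $b_0>0$ such that $F=\{b_0^2/2\le b^2\le b_0^2\}$ has positive measure. After rescaling $Z$ and $\theta$, we may assume $\varepsilon=b_0=1$. Put
$$\delta=1/B,\qquad\tau=2\delta/\rho\le1,\qquad m=\lceil L/(400\delta^2)\rceil,\qquad v=2\rho,\qquad g=m\rho\delta .$$
Then $200m\delta^2\le L$ and $g\ge BvL/800$.

Take disjoint sets $F_0,\dots,F_N\subset F$ of finite positive measure, and let $\lambda_i=\rho1_{F_i}$. For $1\le i\le N$ and $1\le l\le m$, choose unit vectors $e_{il}$ supported in $F_i$ and $e'_{il}$ supported in $\{b^2\le\tau/4\}$, with all supports disjoint. Let $W$ be the projection onto the span of the orthonormal vectors
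$$\phi_{il}=\sqrt\tau\,e_{il}+\sqrt{1-\tau}\,e'_{il} .$$
Then $\nu(F_0)=0$, and $\nu(F_i)=m\tau$ for $i\ge1$.

Draw $i$ uniformly from $\{1,\dots,N\}$, draw independent uniform signs $z_l$, and set $\theta=\sqrt{8\rho}\sum_lz_l\phi_{il}$. We have $\|\theta\|^2=8m\rho$ and
$$R^W_\varepsilon[\lambda_i,\theta]\le8m\rho(1-\tau\rho)+2\rho^2m\tau=8m\rho(1-\tfrac32\delta).$$
Consequently
$$(1+\delta)R^W_\varepsilon[\lambda_i,\theta]\le\|\theta\|^2-4g. \tag{20}$$

Let $\Psi$ be the average of $\theta\,p_\theta$ over this prior. The vectors $b\phi_{il}$ are orthogonal, and $s_{il}=8\rho\|b\phi_{il}\|^2\le20\delta$. By (2),
$$\mathbf E_0\|\Psi\|^2=\frac{8\rho}{N^2}\sum_{i,l}\tanh(s_{il})\prod_{l'}\cosh(s_{il'})\le\frac{160\,g}{N}e^{200m\delta^2}\le\frac{160\,g\,e^L}N .$$
The hypothesis gives $\mathbf E_0\|\hat u\|^2\le Ne^{-L}g/160$. By the Cauchy–Schwarz inequality, the average risk is at least
$$8m\rho-2\,\mathbf E_0\langle\hat u,\Psi\rangle\ge8m\rho-2g .$$
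Comparison with (20) completes the proof. □

**Remark.** Three choices of the parameters show in what sense Section 3 is optimal.

1. Take $L=\log(eN)$. Every estimator exceeds $(1+1/B)\min_{0\le i\le N}R^W_\varepsilon[\lambda_i,\theta]$ by at least $(c_0/e)Bv\log(eN)$, either at zero or at the point given by the theorem. This matches the last assertion of Theorem 1. As $B$ is arbitrary, leading constant one with a remainder $O(v\log(eN))$ is impossible uniformly in $W$, even for projection filters.

2. Take also $\rho=2/B$. Then $Bv\ge\frac12B^2\varepsilon^2\|\sigma\lambda_i\|_\infty^2$, so the factor $B^2$ in (17) is necessary.

3. Let $T\ge1$, take $L=\frac12\log(NBT)$, and replace $\lambda_0$ by $\lambda_0/T$, with $v_*=v/T$. The hypothesis becomes $\mathbf E_0\|\hat u\|^2\le c_0\sqrt{NBT}\,v_*L$. For large $NBT$, it is met by any estimator whose risk at zero is $O(v_*\log(2N+2))$, which is what (11) requires at $B=1$. Such an estimator has remainder at least $\frac12c_0Bv\log(NBT)$. Thus the three factors in the logarithm of (11) are all needed.

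## 5. Data-driven window

For the global loss, the window is itself a smoothing parameter. Let $(P_k,\lambda_k)$ be a finite or infinite sequence of orthogonal projections and filters. Denote by $\nu_k$ the measure associated with $P_k$.

**Theorem 3.** *Assume that $0\le\lambda_k\le1$, $\sigma\lambda_k\in L^2(\nu_k)$ and $\varepsilon^2\|\sigma\lambda_k\|_\infty^2\le w_k$, where $0<w_1\le w_2\le\cdots$. There is an estimator $\theta^*$ such that, for all $\theta$ and $j$,*
$$\mathbf E_\theta\|\theta^*-\theta\|^2\le\|\theta-P_j\theta\|^2+5\|(1-\lambda_j)\theta\|^2+\varepsilon^2\!\int\sigma^2\lambda_j^2\,d\nu_j+336\,w_j\log\frac{2jw_j}{w_1}.$$

**Proof.** Take $\varepsilon=1$. We apply Lemma 2 with $u=\theta$, $u_k=P_k\lambda_kX$, $t_k=112w_k$ and
$$\zeta_j=\|u_j-\theta\|^2+4\|(1-\lambda_j)\theta\|^2 .$$
For a pair $k,j$, put
$$w=\max(w_k,w_j),\quad\bar\lambda=\max(\lambda_k,\lambda_j),\quad E=(P_k\lambda_k-P_j\lambda_j)\sigma,\quad z=Eb\theta,\quad y=(1-\bar\lambda)\theta .$$
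Let $K_0=\sigma\bar\lambda E+E^*\bar\lambda\sigma$, and define the antisymmetric statistic $D_{kj}=\|u_k\|^2-\|u_j\|^2-\mathcal Q(K_0)$. By (5) and $\|y\|\le\|(1-\lambda_j)\theta\|$,
$$\begin{aligned}-\mathbf E_\theta Q_{kj}&=2\langle z,y\rangle+\tfrac12\|z\|^2+\tfrac12\|E\|_{HS}^2+4\|(1-\lambda_j)\theta\|^2\\&\ge\tfrac16\|z\|^2+\|y\|^2+\tfrac12\|E\|_{HS}^2 .\end{aligned}$$
The linear and quadratic parts of $Q_{kj}$ are given by $\ell=\sigma\bar\lambda z-E^*y-\frac12E^*z$ and $K=K_0-\frac12E^*E$. Since $\|E\|\le2\sqrt w$, we have $\|K\|\le6w$ and
$$4\|\ell\|^2\le16w(\|z\|+\|y\|)^2\le112w\big(\tfrac16\|z\|^2+\|y\|^2\big),\qquad2\|K\|_{HS}^2\le18w\|E\|_{HS}^2 .$$
So Lemmas 1 and 2 apply. It remains to use $\mathbf E_\theta\|u_j-\theta\|^2\le\|\theta-P_j\theta\|^2+R^{P_j}_\varepsilon[\lambda_j,\theta]$. □

## 6. Non-self-adjoint operator $A$

Let $A$ be bounded and injective from $H$ to another Hilbert space. In the polar decomposition $A=J|A|$, the map $J$ is an isometry. Hence
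$$J^*Y=|A|f+\varepsilon J^*\xi ,$$
and $J^*\xi$ is a white noise on $H$. The upper bounds therefore hold with $b$ the multiplier of $|A|=(A^*A)^{1/2}$. Formula (2) is unchanged, so Proposition 1 and Theorem 2 also hold for all estimators based on $Y$.

## 7. Examples

**Example 1.** *Convolution on $\mathbb R$.* Let $Af=r*f$, where $r\in L^1(\mathbb R)$ is real and $b(s)=|\int e^{ist}r(t)\,dt|$ is positive almost everywhere. Take for $U$ the real form of the Fourier transform,
$$Uf(s)=(2\pi)^{-1/2}\int(\cos st+\sin st)f(t)\,dt .$$
For an even function $g$, the operator $g(\partial)=U^{-1}gU$ is the Fourier multiplier with symbol $g$.

Let $\Omega$ be any measurable set with $0<|\Omega|<\infty$, and put $W=1_\Omega U^{-1}$. For even $g\ge0$ we have $\int g\,d\nu=\frac{|\Omega|}{2\pi}\int g\,ds$. For even filters, Theorem 1 thus bounds $\mathbf E_f\int_\Omega(f^*-f)^2$ with the variance term
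$$\frac{|\Omega|\varepsilon^2}{2\pi}\int\sigma^2\lambda^2\,ds .$$
If $f$ vanishes outside $\Omega$, this is a bound for the global risk.

Suppose now that $\sigma$ is locally bounded and that $\sigma(s)/|s|^\beta\to1$ as $|s|\to\infty$, for some $\beta\ge0$. Write $\|f\|_\alpha^2=\int|s|^{2\alpha}(Uf)^2ds$. For $\alpha,L>0$, define $h$ and $r_\varepsilon$ by
$$h^{2\alpha+2\beta+1}=\frac{\pi(\alpha+2\beta+1)(2\alpha+2\beta+1)L}{\alpha|\Omega|\varepsilon^2},\qquad r_\varepsilon=\frac{2\alpha+2\beta+1}{2\beta+1}Lh^{-2\alpha}.$$
The following result is a counterpart on the line of the sequence-space theorems of Pinsker (1980) and Cavalier and Tsybakov (2002). The filters and the spectral shape of the prior are Pinsker's.

**Theorem 4.** *Under these assumptions, there is an estimator $f^*$, not depending on $\alpha$ or $L$, such that for all $\alpha,L>0$, as $\varepsilon\to0$,*
$$\sup_{\|f\|_\alpha^2\le L}\mathbf E_f\int_\Omega(f^*-f)^2\ \sim\ \inf_{\hat f}\sup_{\|f\|_\alpha^2\le L}\mathbf E_f\int_\Omega(\hat f-f)^2\ \sim\ r_\varepsilon .$$

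**Proof.** With $\kappa=\varepsilon^2|\Omega|h^{2\beta+1}/\pi$, the definitions give
$$\kappa\int_0^1x^{2\beta+\alpha}(1-x^\alpha)\,dx=Lh^{-2\alpha},\qquad\kappa\int_0^1x^{2\beta}(1-x^\alpha)\,dx=r_\varepsilon. \tag{21}$$

*Upper bound.* Apply Theorem 1 to the filters
$$\lambda_{n,i}(s)=(1-|s/n|^{i/n})_+,\qquad n\ge1,\quad1\le i\le n^2 .$$
Take $v_{n,i}=C_0\varepsilon^2n^{2\beta+1/2}$, where $C_0$ is such that $\sigma^2\le C_0n^{2\beta}$ on $[-n,n]$ for all $n$.

In (11), choose $n=\lceil h\rceil$, $i=\lceil\alpha n\rceil$ and $B=\log n$. Since $1-\lambda_{n,i}(s)\le|s/h|^\alpha$, the squared bias is at most $Lh^{-2\alpha}$. The variance is equivalent to $\kappa\int_0^1x^{2\beta}(1-x^\alpha)^2dx$. By (21), these two quantities add up to $r_\varepsilon$. The remainder is $O(\varepsilon^2h^{2\beta+1/2}\log^2h)=o(r_\varepsilon)$.

*Lower bound.* Fix $0<a<1$. Convolving $1_\Omega$ with a suitable Fejér kernel gives a function $\chi$ with
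$$0\le\chi\le1,\qquad\|\chi\|^2\le|\Omega|,\qquad\int_\Omega\chi^2\ge(1-a)|\Omega| ,$$
whose Fourier transform is bounded and supported in some interval $[-R,R]$.

Let $q(s)=|h/s|^\alpha$ for $ah\le|s|\le h$, and $q=1$ elsewhere. Put
$$\varphi(s)=(1-a)\varepsilon^2|s|^{2\beta}(q(s)-1),\qquad\mathcal T=\chi\,\sqrt\varphi(\partial).$$
We use the prior $f=\mathcal T\xi'$, where $\xi'$ is an independent white noise.

We have $b(s+t)/b(s)\to1$ uniformly for $ah\le|s|\le h$ and $|t|\le R$. Young's inequality in the Fourier domain then gives
$$\|b(\partial)\chi g-\chi b(\partial)g\|\le o(1)\,\|b(\partial)g\| ,$$
uniformly over functions $g$ with frequencies in this band. Hence $\|A\chi g\|\le(1+o(1))\|Ag\|$ for such $g$. For small $\varepsilon$ it follows that
$$I+\varepsilon^{-2}\mathcal T^*A^*A\mathcal T\preceq q(\partial).$$
The posterior covariance $\mathcal T(I+\varepsilon^{-2}\mathcal T^*A^*A\mathcal T)^{-1}\mathcal T^*$ therefore dominates $\chi\,(\varphi/q)(\partial)\,\chi$. The Bayes risk on $\Omega$ is at least
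$$\frac1{2\pi}\int_\Omega\chi^2\int\frac\varphi q\,ds\ \ge\ (1-a)^2\kappa\int_a^1x^{2\beta}(1-x^\alpha)\,dx. \tag{22}$$

It remains to restrict the prior to the Sobolev ball. The variable $\|f\|_\alpha^2$ is a positive quadratic form in $\xi'$. Multiplication by $\chi$ moves frequencies by at most $R$, so by (21) the operator $K$ of this form satisfies
$$\operatorname{tr}K\le\frac{|\Omega|}{2\pi}\int(|s|+R)^{2\alpha}\varphi\,ds\le(1-a+o(1))L,\qquad\|K\|\le(h+R)^{2\alpha}\|\varphi\|_\infty=O(1/h).$$
Apply Lemma 1 to $\|f\|_\alpha^2-(1-a/2)L$, with $t=8\|K\|/a$. For small $\varepsilon$, Markov's inequality gives $\mathbf P(\|f\|_\alpha^2>L)\le e^{-ch}$ for some $c>0$.

Also $\|f\|\le\|f\|_\alpha$ once $ah-R\ge1$. Project any estimator onto the ball of radius $\sqrt L$ in $L^2(\Omega)$. This does not increase its loss when $\|f\|_\alpha^2\le L$. By the Cauchy–Schwarz inequality, the complementary event then contributes $O(e^{-ch/2})=o(r_\varepsilon)$ to its Bayes risk. So the minimax risk is at least the right-hand side of (22), up to $o(r_\varepsilon)$. Let $a\to0$ and use (21). □

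**Example 2.** *Estimation of a derivative.* Suppose that $Y=g+\varepsilon\xi$ with $g\in L^2(\mathbb R)$, and that the target is $f=g^{(\beta)}$ for an integer $\beta\ge0$. A unitary Fourier multiplier, with symbol $\pm(i\operatorname{sign}s)^\beta$, brings the model to the form of Section 2 with $b(s)=|s|^{-\beta}$.

This function is unbounded when $\beta>0$. However, the proof of Theorem 1 only needs $b\theta\in L^2$, which holds because $g\in L^2$. The prior in Theorem 4 has no frequencies near zero. Both theorems therefore remain valid.

Consider the class $\int|s|^{2\alpha+2\beta}(Ug)^2ds\le L$. For the loss on $\Omega$, the minimax risk is equivalent to $r_\varepsilon$, which is of order $\varepsilon^{4\alpha/(2\alpha+2\beta+1)}$, and it is attained adaptively. For the loss on the whole line, Proposition 1 with $F=\{1\le|s|\le2\}$ shows that the minimax risk is at least $4^{-\alpha}L$ for every $\varepsilon$. The rate given in Example 2 of Cavalier (2006) thus fails on $\mathbb R$, and holds with an exact constant on every set of finite positive measure.
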